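# Practical Training of Large Soft-Committee Machines: Exact Plateaus and the Limits of the Equilibrium Picture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahr, Biehl and Urbanczik proposed that stochastic backpropagation on a fixed training set selects networks with a probability that depends only on their training error. We test this proposal rigorously for their algorithm. The setting has $N$-dimensional Gaussian inputs, an orthonormal teacher, a smooth odd sigmoidal activation and $\alpha NK$ examples. The number $K$ of hidden units diverges, at most like a small power of $N$. The number of epochs is fixed but arbitrary, and the learning rate $\eta$ lies below an explicit threshold. For the error function, the unspecialized plateau obeys the exact law $\epsilon_{\rm g}=1/3-1/\pi+\eta\,\epsilon_{\rm tr}/(2\pi)$. Whenever the limiting errors satisfy $0<\epsilon_{\rm tr}<\epsilon_{\rm g}$, trained networks form an exponentially small minority among nearby networks of the same training error. The proposal therefore fails even at arbitrarily small fixed $\eta$. Thermal behavior returns if one then lets $\alpha\to\infty$ at fixed $\alpha\eta^2$: the equations of the unspecialized student become those of Langevin dynamics in a spherical spin glass, with an explicit relation between learning rate and temperature.

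---

Most exact results on learning in layered networks describe a Gibbs ensemble of students [1–4]. Networks are trained in practice by stochastic gradient descent, which has no reason to sample such an ensemble. How much the equilibrium theory says about training depends on the relation between the two.

Ahr, Biehl and Urbanczik [1] made a precise proposal about this relation. For large soft-committee machines they found an unspecialized phase with generalization error $1/3-1/\pi$ at every temperature, and a specialized phase competing with it. They pointed out that the same curves would describe any algorithm whose output probability is a function of the training error alone. Simulations with ten hidden units suggested that backpropagation has this property at small but finite learning rates. They left open how the learning rate $\eta$ is related to the inverse temperature $\beta$.

Plateaus and their dependence on $\eta$ are well understood when every example is used only once [5]. For a fixed training set, diffusion approximations suggest that anisotropic gradient noise spoils the Gibbs form [6], and general stationarity identities are known [7]. The rigorous dynamical mean-field theories of [8–10] keep $K$ fixed. The closest of them, by Fan and Wang [9], treats single-example updates. Montanari and Urbani [11] analyzed gradient flow in wide networks non-rigorously, replacing the residuals by Gaussian fields; see also [12]. They found a fast relaxation of the linear part of the network, and a regime governed by spin glass equations.

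In this paper we solve the algorithm of [1] in a joint limit $N,K\to\infty$, without a Gaussian surrogate. The solution gives the exact correction to the equilibrium plateau (Theorem 1), rules out ensembles that depend only on the energy (Theorem 2), and identifies a regime with a well-defined temperature (Theorem 3). The main difficulty is a collective mode which relaxes $K$ times faster than all others, so that standard stability estimates lose a factor exponential in $K$. We borrow Poisson clocks and frozen time blocks from [9], and a Gaussian coupling from [13].

Teacher and student compute
$$
\tau(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(B_i\cdot\xi),\qquad \sigma(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(w_i\cdot\xi),
$$
with orthonormal $B_i\in\mathbb R^N$ and unit vectors $w_i$. These are the columns of matrices $B$ and $W$. There are $P$ independent standard Gaussian inputs $\xi^\mu$, and $\langle\cdot\rangle$ denotes the average over them. With $\rho=\sigma-\tau$, the training error is $\epsilon_{\rm tr}=\frac12\langle\rho^2\rangle$ and the generalization error is $\epsilon_{\rm g}=\frac12\mathbb E_\xi\rho^2$.

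Each step draws one of the $P$ examples uniformly and sets
$$
w_i\leftarrow\frac{w_i-\eta\,d_i\,\xi/N}{|w_i-\eta\,d_i\,\xi/N|},\qquad d_i=\frac{\rho\,g'(w_i\cdot\xi)}{\sqrt K}. \tag{1}
$$
This is the algorithm of [1] in the variables $w_i=J_i/\sqrt N$. Let $W(t)$ be the network after $\lfloor tNK\rfloor$ steps. Initially $w_i$ is proportional to $\Delta_0B_i+\sqrt{1-\Delta_0^2}\,\gamma_i/\sqrt N$, with independent standard Gaussian vectors $\gamma_i$ and $0\le\Delta_0<1$. The uniformly random start is $\Delta_0=0$.

We assume that $g$ is odd, that $g'$ is a Schwartz function, and that $\mathbb Eg'(z)>0$ for standard normal $z$. This includes $\tanh x$ and $\mathrm{erf}(x/\sqrt2)$. For standard normal $z,z'$ with correlation $q$, put
$$
a=(\mathbb Eg'(z))^2,\qquad k(q)=\mathbb E\,g(z)g(z')-aq=\sum_{p\ge3}k_pq^p,\qquad \eta_c=\frac2{a+k'(1)} .
$$
The $k_p$ are nonnegative, and we extend $k$ smoothly outside $[-1,1]$. For the error function, $a=1/\pi$, $k(1)=1/3-1/\pi$ and $\eta_c=\pi\sqrt3\approx5.44$.

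The order parameters are a symmetric correlation $C(t,s)$, a response $R(t,s)$ vanishing for $t<s$, and the specialization $\Delta(t)$. Let $\circ$ denote composition of integral kernels; all other products are pointwise. Define $\chi=k'(C)R$ and
$$
\begin{aligned}
\Gamma(t,s)&=k(C(t,s))-k(\Delta(t))-k(\Delta(s))+k(1),\qquad G=-\tfrac\eta\alpha(\chi+\chi\circ G),\\
Q(t,s)&=\big[(1+G)\circ\Gamma\circ(1+G)^\top\big](t,s)+2\alpha\int G(t,u)G(s,u)\,\epsilon(u)\,du,
\end{aligned}\tag{2}
$$
$$
\epsilon(t)=Q(t,t)/(2-\eta a). \tag{3}
$$
Given $(C,R,\Delta)$, these are linear Volterra equations for $G$ and $\epsilon$. For $t\ge s$ set
$$
\begin{gathered}
S(t,s)=Q(t,s)/\alpha+2G(t,s)\epsilon(s),\qquad D=\eta^2k'(C)S,\\
M=\eta^2k''(C)RS-\eta k'(C)G,\qquad F(t)=\eta k'(\Delta(t))\Big(1+\int_0^tG(t,u)\,du\Big).
\end{gathered}
$$
The equations of motion, with $C(s,s)=R(s,s)=1$ and $\Delta(0)=\Delta_0$, are
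$$
\begin{aligned}
\partial_tR(t,s)&=-\lambda(t)R(t,s)+\int_s^tM(t,u)R(u,s)\,du,\\
\partial_tC(t,s)&=-\lambda(t)C(t,s)+\int_0^tM(t,u)C(u,s)\,du+\int_0^sD(t,u)R(s,u)\,du+F(t)\Delta(s),\\
\dot\Delta(t)&=-\lambda(t)\Delta(t)+\int_0^tM(t,u)\Delta(u)\,du+F(t),\\
\lambda(t)&=\eta^2k'(1)\epsilon(t)+\int_0^t(MC+DR)(t,u)\,du+F(t)\Delta(t).
\end{aligned}\tag{4}
$$

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\alpha>0$ and $0<\eta<\eta_c$. Equations (2)–(4) have a unique continuous solution for all times, and*
$$
\big|\sqrt{Q(t,t)}-\sqrt{\Gamma(t,t)}\big|\le\sqrt{k'(1)/\alpha}. \tag{5}
$$
*Let $K\to\infty$ with $K\le N^{c_0}$ and $P/(NK)\to\alpha$. In probability, uniformly in $i\ne j$ and in $t,s$ from any compact subset of $(0,\infty)$,*
$$
w_i(t)\cdot w_i(s)\to C(t,s),\qquad w_i(t)\cdot B_i\to\Delta(t),\qquad K\,w_i(t)\cdot w_j(t)\to\eta\,\epsilon(t),
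$$
$$
\epsilon_{\rm tr}\to\epsilon(t),\qquad \epsilon_{\rm g}\to\epsilon_{\rm g}^\infty(t):=k(1)-k(\Delta(t))+\frac{\eta a}2\,\epsilon(t). \tag{6}
$$

The proof occupies parts A–D of the Appendix. A random start gives $\Delta\equiv0$, because $k'(0)=0$. For the error function, the limiting errors then satisfy
$$
\epsilon_{\rm g}=\frac13-\frac1\pi+\frac{\eta}{2\pi}\,\epsilon_{\rm tr}
$$
at every positive time and for every $\alpha$. The horizontal branch of the equilibrium theory is thus replaced by a line of slope $\eta/2\pi$. By (5), the correction stays bounded away from zero for all times if $\alpha>k'(1)/(2k(1))\approx1.64$.

The excess is carried by the single vector $K^{-1/2}\sum_i(w_i-B_i)$, whose squared length tends to $\eta\epsilon$. It is the analogue of the misadjustment of a linear adaptive filter [14]. It also makes the overlaps between hidden units of order $1/K$, where the equilibrium prediction is $1/K^2$. With $K=10$ and $\epsilon$ of order $10^{-2}$, the term $\eta\epsilon/K$ is too small to have been seen at the small learning rates of [1].

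A discrepancy with one replica solution does not exclude every energy-dependent distribution. The next result makes no use of replicas. Let $\mathrm{vol}$ be the uniform probability measure on networks. For a set $\mathcal A$ of networks, let $\mathcal A^r$ consist of those $W'$ with $\max_i|w_i'-w_i|\le r$ for some $W\in\mathcal A$.

**Theorem 2.** *In the setting of Theorem 1, fix $r>0$ and a time $t>0$ with $0<\epsilon(t)<\epsilon^\infty_{\rm g}(t)$. There are $c>0$ and sets $\mathcal A$, determined by the teacher and the training set, such that with probability tending to one $W(t)\in\mathcal A$ and*
$$
\mathrm{vol}\{W\in\mathcal A:\epsilon_{\rm tr}(W)\in I\}\le e^{-cNK}\,\mathrm{vol}\{W\in\mathcal A^r:\epsilon_{\rm tr}(W)\in I\} \tag{7}
$$
*for every interval $I$ of length at least $e^{-N\sqrt K}$.*

Consider any density proportional to $\phi(\epsilon_{\rm tr})$, where $\phi$ varies by at most a factor two on each cell of a partition into such intervals. By (7), it gives $\mathcal A$ probability at most $2e^{-cNK}$. This covers Gibbs ensembles at all fixed temperatures, and microcanonical shells. It also covers their restrictions to any metastable region containing $\mathcal A^r$.

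The proof is in part E. Removing the collective excess lowers the energy at negligible cost in volume, and the energy saved can be spent on an exponential gain in volume.

The condition on $t$ says that the student overfits without interpolating. It holds for all $\alpha$ and all $\eta<\eta_c$ at small $t>0$, since (2) gives
$$
\epsilon^\infty_{\rm g}(t)-\epsilon(t)=\tfrac12\big(\Gamma(t,t)-Q(t,t)\big)=\frac{2\eta k'(1)\epsilon(0)}\alpha\Big(1-\frac\eta{\eta_c}\Big)\,t+o(t).
$$
We now show that it also holds at all late times on the plateau when $\alpha\eta^2$ is large. The same calculation yields the temperature. Put
$$
\epsilon_*=\frac{k(1)}{1-\eta a/2},\qquad \beta=\frac1{\alpha\,\eta\,k'(1)\,\epsilon_*},\qquad \kappa=\alpha\beta^2 . \tag{8}
$$

**Theorem 3.** *Consider the solution of (2)–(4) with $\Delta_0=0$ and $0<\eta<\eta_c$. Measure time in units of $1/(\eta^2k'(1)\epsilon_*)$.*

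*(i) If $\kappa$ is below a constant depending only on $g$, then for all $t\ge0$ we have $\epsilon(t)=\epsilon_*+O(\beta)$ and*
$$
\epsilon_{\rm g}^\infty(t)-\epsilon(t)=\beta\Big[\tfrac32k(1)^2-\eta\epsilon_*\int_0^1qk'(q)^2dq+O(\kappa+e^{-t})\Big]. \tag{9}
$$
*The constants depend only on $g$. The first two terms in the bracket add up to at least $k(1)^2/2$.*

*(ii) If $\alpha\to\infty$ and $\eta\to0$ with $\kappa\to\kappa_*\in(0,\infty)$, then $(C,R)$ converges locally uniformly to the solution of (4) with $\Delta=F=0$ and*
$$
M=\kappa_*\nu''(C)R,\qquad D=\kappa_*\nu'(C),\qquad \lambda=1+\int(MC+DR),
$$
*where $\nu(q)=k(1)k(q)+\frac12k(q)^2$.*

*Proof.* Write the rescaled kernel $G$ as $\beta H$. In the new time unit, (3) and (4) hold with
$$
\begin{gathered}
H=-\chi-\beta\,\chi\circ H,\\
Q=(1+\beta H)\circ\Gamma\circ(1+\beta H)^\top+2\eta\beta\int H(t,u)H(s,u)\epsilon(u)\,du,\\
D=\kappa k'(C)\big(Q+2\eta H\epsilon(s)\big),\qquad M=\kappa k''(C)R\big(Q+2\eta H\epsilon(s)\big)-\kappa k'(C)H,
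\end{gathered}
$$
and $\lambda=\epsilon/\epsilon_*+\int(MC+DR)$. The condition $\eta<\eta_c$ gives $\eta k'(1)\epsilon_*<2k(1)$, so $\beta=O(\kappa)$.

(i) Write $\ell=t-s$, and suppose that $|C|,|R|\le2e^{-\ell/2}$ up to some time. Since $k'(q)=O(q^2)$ and $k''(q)=O(|q|)$, we obtain in turn
$$
\chi=O(e^{-3\ell/2}),\quad H=-\chi+O(\beta e^{-\ell}),\quad \epsilon=\epsilon_*+O(\beta),\quad M,D=O(\kappa e^{-\ell}),\quad \lambda=1+O(\kappa).
$$
Then (4) gives $C,R=e^{-\ell}+O(\kappa e^{-\ell/2})$. For small $\kappa$ this improves the assumed bound, which therefore holds for all times. Consequently
$$
k(1)-\tfrac12Q(t,t)=\beta\int_0^t(\chi\Gamma-\eta\epsilon_*\chi^2)(t,s)\,ds+O(\beta^2).
$$
Substituting $q=e^{-\ell}$ gives (9). The lower bound follows from
$$
\int_0^1qk'(q)^2dq=\sum_{p,p'}k_pk_{p'}\frac{pp'}{p+p'}\le\tfrac12k(1)k'(1).
$$

(ii) At $\beta=\eta=0$ the rescaled system is the stated one. Its right-hand sides are causal and locally Lipschitz in the unknowns and parameters. Gronwall's lemma thus gives convergence during the lifetime of the limiting solution. That solution inherits positive semidefiniteness of $C$ and inequality (16) below, which implies $2\int R(t,s)^2ds\le1$. Hence $\lambda$ is bounded on bounded intervals. The continuation argument of part B then shows that the lifetime is infinite. ∎

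The equations in (ii) are those of Langevin dynamics in the spherical spin glass with covariance $\nu$ at inverse temperature $\sqrt{\kappa_*}$ [15]. Part (i) matches the statics as well. Below its additional transition, the unspecialized solution of [1] has
$$
\epsilon_{\rm tr}=\tfrac12k(1)\big[(1+\beta k(1))^{-1}+(1+\beta k(1))^{-2}\big],
$$
so its generalization gap is $\frac32\beta k(1)^2+O(\beta^2)$. This is the first term of (9), with $\beta$ given by (8). The second term is a non-thermal correction of relative order $\eta$.

In summary, once backpropagation in a large soft-committee machine overfits without interpolating, it strongly favors particular networks among those of equal training error. The effect on the plateau height is exactly $\eta a\epsilon_{\rm tr}/2$, which explains why equilibrium theory is accurate at small learning rates. In the regimes of Theorem 3, the temperature is given by (8). All statements about the algorithm take $N,K\to\infty$ at a fixed number of epochs. Times growing with $N$, including a possible escape from the plateau, are not covered. Neither is the range $\eta\ge\eta_c$.

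## Appendix

Fix a horizon $T$. Constants may depend on $g,\alpha,\eta,\Delta_0,T$, and at finite $N$ we write $\alpha$ for $P/(NK)$. The symbol $O^*(x)$ means $O(K^Ax)$ with an absolute exponent $A$. Put $\delta=N^{-c_1}$ and $t_\ell=\ell\delta\le T$, where $c_1$ is a sufficiently small absolute constant. Then choose $c_0$ so small that all terms $O^*(\delta^{1/16})$ below are $o(K^{-2})$. The norm $\|\cdot\|$ is the Frobenius norm.

For fields $h,y\in\mathbb R^K$ let
$$
\rho(h,y)=K^{-1/2}\sum_i\big(g(h_i)-g(y_i)\big),\qquad v=\frac{g'(h)}{\sqrt K},\qquad v_*=\frac{g'(y)}{\sqrt K},\qquad d=\rho v .
$$
Then
$$
\partial d/\partial h=\mathsf A=vv^\top+\mathsf A',\qquad \mathsf A'=K^{-1/2}\rho\,\mathrm{diag}\,g''(h),\qquad \partial d/\partial y=-vv_*^\top .
$$
Since $|\rho|=O(\sqrt K)$, the numbers $d_i$ and $d_ih_i$ are bounded. Both derivatives have norm $O(1)$ as operators on $\ell^2$ and on $\ell^1$.

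The right-hand sides of (4) are causal functionals of $(C,R,\Delta)$, Lipschitz in the supremum norm on bounded sets. Picard iteration gives a unique solution, which continues as long as it is bounded. Call its lifetime $T_*$. We take $T<T_*$ until part B shows that $T_*=\infty$.

**A. A reference process with $K$ hidden units**

We define two processes in $\mathbb R^K$ recursively. The *weight process* starts from independent standard Gaussian vectors $b,\gamma$, with $\theta_0=\Delta_0b+\sqrt{1-\Delta_0^2}\,\gamma$. It is driven by centered Gaussian vectors $U_\ell$, independent of $b,\gamma$. The *example process* uses a copy $(y,z_0,z_1,\dots)$ of $(b,\theta_0,\theta_1,\dots)$ and independent Poisson counts $n_\ell$ of mean $\delta/\alpha$. With $d_\ell=d(h_\ell,y)$, set
$$
h_\ell=z_\ell-\eta\sum_{j<\ell}\mathsf R_{\ell j}\,n_jd_j,\qquad \mathbb EU_\ell U_j^\top=\alpha K\big(\mathbb E\,n_\ell n_jd_\ell d_j^\top+\delta^4\,1_{\ell=j}\,\mathrm I\big), \tag{10}
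$$
$$
\theta_{\ell+1}=\Lambda_\ell\Big(\theta_\ell-\eta U_\ell-\eta K\delta\Big[\sum_{j\le\ell}\mathbb E\frac{\partial d_\ell}{\partial z_j}\,\theta_j+\mathbb E\frac{\partial d_\ell}{\partial y}\,b\Big]\Big). \tag{11}
$$
Here $-\eta\mathsf R_{\ell j}$ is the coefficient of $U_j$ in $\theta_\ell$. Derivatives are taken through the recursion (10). The scalar $\Lambda_\ell>0$ gives every coordinate of $\theta_{\ell+1}$ unit variance.

Let $\mathbf 1=K^{-1/2}(1,\dots,1)^\top$, $\Pi=\mathrm I-\mathbf 1\mathbf 1^\top$ and $\bar x=\mathbf 1\cdot x$. By permutation symmetry, each deterministic matrix above is a combination of $\Pi$ and $\mathbf 1\mathbf 1^\top$. Denote the coefficients of $\Pi$ in $\mathbb E\theta_\ell\theta_j^\top$, $\mathsf R_{\ell j}$ and $\mathbb E\theta_\ell b^\top$ by $C_{\ell j}$, $R_{\ell j}$ and $\Delta_\ell$. The coefficients of $\mathbf 1\mathbf 1^\top$ carry bars. The collective mode is $x_\ell=\bar\theta_\ell-\bar b$. Put $V_{\ell j}=\mathbb Ex_\ell x_j$ and $\epsilon_\ell=\frac12\mathbb E\rho_\ell^2$.

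**Lemma 1.** *The following hold uniformly for $t_j,t_\ell\le T$.*

*(a) $C_{\ell j}$, $R_{\ell j}$ (for $j<\ell$) and $\Delta_\ell$ differ by $o(1)$ from the solution of (4). Moreover $\bar C_{\ell j},\bar R_{\ell j}=O(1)$.*

*(b) For $t_\ell$ bounded away from zero, and up to $o(1)$,*
$$
\epsilon_\ell=\epsilon(t_\ell),\quad V_{\ell\ell}=\eta\epsilon(t_\ell),\quad \mathbb Ex_\ell\bar b=0,\quad \tfrac12\mathbb E\big(\rho_\ell-\sqrt a(\bar h_\ell-\bar y)\big)^2=(1-\tfrac{\eta a}2)\,\epsilon(t_\ell).
$$

*(c) The variables $\rho_\ell$, $d_\ell\cdot h_\ell$, $\sqrt K|h_\ell-z_\ell|_\infty$ and $\sqrt K(|v_\ell|^2-a-k'(1))$ are bounded in every $L^p$, $p<\infty$.*

*(d) Enlarge the Gaussian family $(y,z_0,z_1,\dots)$, still independent of the counts, by a standard normal $Z$ uncorrelated with $z_{\ell i}$. Then $\mathbb E\,\rho_\ell\,g''(h_{\ell i})Z^2=O(K^{-1/2})$.*

*Proof.* Assume inductively that $R,\bar R,\bar C$ are bounded by a constant $L$ up to step $\ell$. Error terms may depend on $L$, which is chosen in Step 4. By normalization $C_{\ell\ell}=1+O(1/K)$, and different hidden units have covariances $O(1/K)$.

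*Step 1: one example.* For random variables, $O(\cdot)$ refers here to every $L^p$ norm conditional on the counts, with a constant at most exponential in $\sum_jn_j$. Such a constant has expectation $O(1)$. After multiplication by one $n_j$, its expectation is $O(\delta)$.

Gaussian concentration gives $K^{-1/2}\sum_i\phi(z_{\ell i})=O(1)$ for odd Lipschitz $\phi$. In particular $\rho^0_\ell:=\rho(z_\ell,y)=O(1)$. By (10), both $\sqrt K|h_\ell-z_\ell|_\infty$ and $|\rho_\ell-\rho_\ell^0|$ are at most a constant times $\sum_{j<\ell}n_j|\rho_j|$. Induction over the visits shows that they are $O(1)$. Concentration then gives, up to $O(K^{-1/2})$,
$$
\begin{gathered}
\bar v_\ell=\bar v_*=\sqrt a,\qquad v_\ell^\top\Pi v_j=k'(C_{\ell j}),\qquad v_\ell^\top\Pi v_*=k'(\Delta_\ell),\\
K^{-1}g''(h_\ell)\cdot g''(h_j)=k''(C_{\ell j}).
\end{gathered}\tag{12}
$$
These estimates prove (c).

By Taylor's formula, $\rho_\ell$ is within $O(K^{-1/2})$ of the solution of
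$$
\tilde\rho_\ell=\rho^0_\ell-\eta\sum_{j<\ell}\chi_{\ell j}n_j\tilde\rho_j,\qquad \chi_{\ell j}=k'(C_{\ell j})R_{\ell j}+a\bar R_{\ell j}.
$$
Define $\Gamma_{\ell j},G_{\ell j},Q_{\ell j}$ by (2), using this $\chi$, the numbers $\epsilon_j$, and sums $\delta\sum$ in place of integrals. Since $k(q)=O(q^3)$, we have $\mathbb E\rho^0_\ell\rho^0_j=\Gamma_{\ell j}+aV_{\ell j}+O(1/K)$.

Put $\omega_j=(\alpha n_j/\delta-1)\tilde\rho_j$, so that $\tilde\rho=\rho^0+G\circ(\rho^0+\omega)$. Conditionally on $(y,z)$, the $\omega_j$ are martingale differences. Their second moments are $(\alpha/\delta)\mathbb E\tilde\rho_j^2$. Hence, up to $O(K^{-1/2})$,
$$
\begin{aligned}
\mathbb E\rho_\ell\rho_j&=Q_{\ell j}+a\big[(1+G)\circ V\circ(1+G)^\top\big]_{\ell j},\\
S_{\ell j}:=\delta^{-1}\mathbb E\,n_j\rho_\ell\rho_j&=\alpha^{-1}\mathbb E\rho_\ell\rho_j+2G_{\ell j}\epsilon_j\qquad(j<\ell).
\end{aligned}\tag{13}
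$$

*Step 2: the coefficients of (11).* For $j<\ell$, the matrix $\partial d_\ell/\partial z_j$ is the sum over chains $\ell>i_1>\dots>i_m=j$ of
$$
(-\eta)^mn_{i_1}\cdots n_{i_m}\,\mathsf A_\ell\mathsf R_{\ell i_1}\mathsf A_{i_1}\cdots\mathsf R_{i_{m-1}j}\mathsf A_j .
$$
Expand each $\mathsf A=vv^\top+\mathsf A'$, and note that $\|\mathsf A'\|_{\rm op}=O(K^{-1/2})$. Products without $\mathsf A'$ are evaluated by (12), and their expectations sum to the Neumann series of $G$. Products containing both kinds of factor have rank at most one and norm $O(K^{-1/2})$. Products of $\mathsf A'$ alone have trace $O(K^{-1/2})$ if there are at least three factors. With two factors they are again given by (12). Thus, up to $O(\delta K^{-1/2})$,
$$
\mathbb E\,\mathrm{tr}\,\Pi\frac{\partial d_\ell}{\partial z_j}=\delta\big[k'(C)G-\eta k''(C)RS\big]_{\ell j},\qquad \mathbb E\,\mathbf 1^\top\frac{\partial d_\ell}{\partial z_j}\mathbf 1=\delta aG_{\ell j}.
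$$

For $j=\ell$ the two quantities are $O(1)$ and $a+O(K^{-1/2})$; the first bound uses that $g''$ is odd. The chains for $\partial d_\ell/\partial y$ end in $-v_jv_*^\top$ and are summed over $j\le\ell$. For that derivative the two quantities are $-k'(\Delta_\ell)$ and $-a$, each multiplied by $1+\delta\sum_jG_{\ell j}$, up to $O(K^{-1/2})$.

In each direction orthogonal to $\mathbf 1$, the noise $U_\ell$ has variance $2\delta(k'(1)\epsilon_\ell+o(1))$. Its covariance with an earlier $U_j$ is $\delta^2(k'(C_{\ell j})S_{\ell j}+o(1))$. Along $\mathbf 1$, the corresponding values are $2aK\delta(\epsilon_\ell+o(1))$ and $O(K\delta^2)$. The direction $\mathbf 1$ has weight $1/K$ in the normalization, so $\Lambda_\ell=1+O(\delta)$.

*Step 3: the collective mode.* By Step 2, with $a_\ell=a+O(K^{-1/2})$ and deterministic coefficients,
$$
x_{\ell+1}=(1-\eta K\delta a_\ell)x_\ell+K\delta^2\sum_{j<\ell}O(1)\,x_j+O(\sqrt K\delta)\,\bar b-\eta\Lambda_\ell\bar U_\ell .
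$$
The response $\bar R$ solves the homogeneous recursion. Variation of constants bounds the difference between $\bar R_{\ell j}$ and $\Lambda_j\prod_{j<i<\ell}(1-\eta K\delta a_i)$ by $O(\delta\sum_{i<\ell}|\bar R_{ij}|)$. Gronwall's lemma shows that this is $O(1/K)$.

The forcing by $\bar b$ therefore contributes $O(K^{-1/2})\bar b$ to $x_\ell$. The off-diagonal noise covariances contribute $O(1/K)$ to $V$. It follows that $\bar R_{\ell j}$ and $V_{\ell j}$ are $O(e^{-\eta aK|t_\ell-t_j|/2})+o(1)$, and that
$$
V_{\ell\ell}=V_{00}e^{-2\eta aKt_\ell}+2\eta aK\delta\sum_{j<\ell}e^{-2\eta aK(t_\ell-t_j)}\,\eta\epsilon_j+o(1). \tag{14}
$$
Thus $\bar R$ and $V$ contribute $o(1)$ to every time integral, and (13) gives
$$
2\epsilon_\ell=Q_{\ell\ell}+aV_{\ell\ell}+o(1). \tag{15}
$$

*Step 4: comparison.* Let $\mathfrak d_\ell$ be the largest deviation of $(C,R,\Delta)$ from the solution of (4) up to step $\ell$. Let $\mathfrak q_\ell$ be the corresponding deviation of $Q$. Insert (15) into (14) and compare with (3). The feedback coefficient is $\eta a/2<1$, and $\epsilon(t)$ is continuous. Therefore
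$$
|V_{\ell\ell}-\eta\epsilon(t_\ell)|\le|V_{00}-\eta\epsilon(0)|\,e^{-\eta a(2-\eta a)Kt_\ell}+O(\mathfrak q_{\ell-1})+o(1).
$$
Together with (2) and (15), this yields $\mathfrak q_\ell=O(\mathfrak d_\ell+\delta\sum_{j<\ell}\mathfrak q_j)+o(1)$. Hence $\mathfrak q_\ell=O(\mathfrak d_\ell)+o(1)$.

Now take a component of (11) orthogonal to $\mathbf 1$ and rescale it to unit variance. This changes it by a factor $1+O(1/K)$. By Step 2, its covariances and response obey the Euler scheme for (4), with an error $O(\mathfrak d_\ell)+o(1)$ in the right-hand sides. The formula for $\lambda$ is exactly the condition that the variance stays equal to one. Thus $\mathfrak d_{\ell+1}=O(\delta\sum_{j\le\ell}\mathfrak d_j)+o(1)$, and so $\mathfrak d_{\ell+1}=o(1)$.

Up to step $\ell+1$, and up to $o(1)$, we have obtained
$$
|R|\le\max|R(t,s)|,\qquad |\bar R|\le1,\qquad V\le|V_{00}-\eta\epsilon(0)|+\eta\max\epsilon(t).
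$$
Also $\bar C_{jj}\le(1+\sqrt{V_{jj}})^2$. These bounds do not involve $L$, so a large $L$ closes the induction. This proves (a) and the first three claims of (b).

For the last claim of (b), the bound on $\bar R$ gives $\bar h_\ell-\bar z_\ell\to0$ in $L^2$. Gaussian integration by parts gives $\mathbb E\rho^0_j(\bar z_\ell-\bar y)=\sqrt aV_{\ell j}$. Hence $\mathbb E\rho_\ell(\bar z_\ell-\bar y)=\sqrt aV_{\ell\ell}+o(1)$, and expanding the square proves the claim.

*Step 5: proof of (d).* By (c) we may replace $h_{\ell i}$ by $z_{\ell i}$. Regress $y$ and all $z_j$ on $z_{\ell i}$. By (a), each regression vector has $\ell^1$ norm $O(1)$. The matrices $\mathsf R$, $\mathsf A$ and $vv_*^\top$ are bounded on $\ell^1$, while $|v|_\infty$ and $|v_*|_\infty$ are $O(K^{-1/2})$. Setting $z_{\ell i}$ to zero at fixed regression residuals therefore changes $\rho_\ell$ by $O(K^{-1/2}|z_{\ell i}|)$. The modified $\rho_\ell$ and $Z$ are jointly independent of $z_{\ell i}$, and $\mathbb Eg''(z_{\ell i})=0$. ∎

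**B. The solution exists for all times**

By Lemma 1, on $[0,T_*)$ the functions $C$ and $\Delta$ are inner products of unit vectors $\theta(t)$ and $b$ in a Hilbert space, and $\epsilon\ge0$. The part of $\theta_\ell$ generated by the $U_j$ is orthogonal to $b$ and $\gamma$. Passing to the limit, with $S$ extended symmetrically, gives
$$
\eta^2\iint R(t,s)R(t,u)\,k'(C(s,u))S(s,u)\,ds\,du+2\eta^2k'(1)\int R(t,s)^2\epsilon(s)\,ds\le1. \tag{16}
$$

Let $\Phi(x)=\bigoplus_p\sqrt{k_p}\,x^{\otimes p}$ and $\Psi(x)=\bigoplus_p\sqrt{pk_p}\,x^{\otimes(p-1)}$. Let $\zeta(t)$ be an isonormal Gaussian process evaluated at $\Phi(\theta(t))-\Phi(b)$, so that its covariance is $\Gamma$. Let $\omega$ be independent white noise of intensity $2\alpha\epsilon$, and put $\psi=\zeta+G\circ(\zeta+\omega)$.

Then $\psi$ has covariance $Q$. The covariance of $\psi+\omega$ is $\alpha S$ plus that of $\omega$. Inequality (16) says that
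$$
\mathcal Y=\int_0^tR(t,s)\,\Psi(\theta(s))\,(\psi+\omega)(s)\,ds\qquad\text{satisfies}\qquad \mathbb E|\mathcal Y|^2\le\alpha/\eta^2 .
$$
The equation for $G$ gives $\psi(t)=\zeta(t)-(\eta/\alpha)\,\Psi(\theta(t))\cdot\mathcal Y$. Since $|\Psi|^2=k'(1)$, this proves (5). In particular $Q$ and $\epsilon$ are bounded.

Multiply the $p$-th components of $\Phi(\theta(t))$ and $\Psi(\theta(t))$ by $p$ to obtain $\Phi'$ and $\Psi'$. Let $\zeta'$ be the isonormal process evaluated at $\Phi'$. Expanding the expectations shows that
$$
\lambda(t)=\eta^2k'(1)\epsilon(t)+\eta k'(1)-\eta\,\mathbb E[\psi(t)\zeta']+\frac{\eta^2}\alpha\,\mathbb E[\psi(t)\,\Psi'\cdot\mathcal Y].
$$
Hence $\lambda$ is bounded. By (2), so is $\int G(t,s)^2\epsilon(s)\,ds$. This bounds $\int|S(t,s)|\,ds$ on bounded time intervals.

A continuity argument now gives $t_0>0$ such that $|R|\le2$ and $G$ is bounded whenever $t-s\le t_0$. Suppose $T_*<\infty$, and let $\mathfrak r(t)\ge1$ be the supremum of $|R|$ up to time $t$. Consider the integrals over $u$ in the equations for $G$ and $R$. If $t-u\le t_0$, the factor at $(t,u)$ is bounded. Otherwise $u\le T_*-t_0$, and the factor at $(u,s)$ is bounded.

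Gronwall's lemma therefore gives $G=O(\mathfrak r(t))$. Then $\int|M(t,u)|\,du=O(\mathfrak r(t))$, and $|\partial_tR|=O(\mathfrak r(t))$. So $\mathfrak r$ is bounded on $[0,T_*)$, a contradiction. ∎

**C. Coupling the reference process to the training set**

Give each example a Poisson clock of rate $1/\alpha$, and perform (1) whenever a clock rings. The number of steps up to time $t$ is $NK(t+o(1))$, uniformly in $t\le T$. It therefore suffices to treat this version of the algorithm.

Let $n^\mu_\ell$ count the rings in $[t_\ell,t_{\ell+1})$, and let $X$ be the $P\times N$ input matrix. By rotation invariance, we may take $B$ to be the Gram–Schmidt orthonormalization of an $N\times K$ Gaussian matrix. The rows of that matrix and of $(\gamma_1,\dots,\gamma_K)$ serve as $N$ copies of $(b,\gamma)$.

Standard Gaussian estimates and a union bound give the following with probability tending to one. All inputs satisfy $\big||\xi^\mu|^2/N-1\big|\le N^{-1/3}$, and for every $j$,
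$$
\text{any } j \text{ rows of } X \text{ have squared operator norm } O\big(N+j\ln(eP/j)\big). \tag{17}
$$
Let $\mathcal M_\ell(W)$ be the frozen block update, which normalizes the vectors $w_i-(\eta/N)\sum_\mu n_\ell^\mu d_i^\mu(W)\,\xi^\mu$.

**Lemma 2.** *Using auxiliary independent randomness, one can construct $N$ independent copies of the weight process and $P$ independent copies of the example process, the latter with counts $n^\mu_\ell$. The copies of $\theta_\ell$, $h_\ell$ and $y$ depend on the clocks only before $t_\ell$. Let $\hat W_\ell$ be the matrix of copies of $\theta_\ell$, with columns normalized. With probability tending to one, the following hold for all indices.*

*(a) Up to $O^*(\delta)$, we have $\hat W_0=W(0)$, the overlaps of $\hat W_\ell,\hat W_j,B$ are the covariances of $\theta_\ell,\theta_j,b$, and the rows of $X\hat W_\ell$ and $XB$ are the copies of $h_\ell$ and $y$ in root mean square.*

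*(b) $\|\hat W_{\ell+1}-\mathcal M_\ell(\hat W_\ell)\|=O^*(\delta^{3/2})$.*

*(c) For all unit vectors $u$ with $|u\cdot\hat w_{\ell i}|\le\delta^{1/8}$, the averages over the copies satisfy*
$$
\big|\big\langle\sqrt K\rho_\ell\,g''(h_{\ell i})(\xi\cdot u)^2\big\rangle\big|+\big\langle\rho_\ell^2(\xi\cdot u)^2\big\rangle=O(1).
$$

*Proof.* Put $\varphi_\ell=n_\ell d_\ell+\delta^2\varsigma_\ell$, with independent uniform sign vectors $\varsigma_\ell$. Orthonormalize the coordinates of $b,\theta_0,\theta_1,\dots$ in $L^2$ to obtain variables $e_i$. Do the same with $\varphi_0,\varphi_1,\dots$ to obtain $f_j$. There are $m=O(K/\delta)$ variables in all. The $e_i$ are Gaussian. The Gram matrix of the $\varphi$ is at least $\delta^4\mathrm I$, so $|f_j|=O(\sqrt m/\delta^2)$.

The isometries $(b,\theta)\mapsto(y,z)$ and $\sqrt{\alpha K}\varphi\mapsto U$ map $e_i$ and $f_j$ to standard normal variables $Z_i$ and $Z'_j$. In the order $b,\theta_0,\varphi_0,\theta_1,\dots$, each $e_i$ or $f_j$ is a function of earlier $Z,Z'$ and of $b,\gamma,n,\varsigma$.

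Construct the copies in this order. Orthonormalize the vector of copies of $e_i$ against its predecessors, obtaining $\hat e_i\in\mathbb R^N$. Define the vector of copies of $Z_i$ as $X\hat e_i$, with its component in the span of the earlier $\hat f_j$ replaced by fresh Gaussian noise. Define $\hat f_j\in\mathbb R^P$ and $Z'_j$ in the same way, using $X^\top$.

At each stage, the compression of $X$ to the two orthogonal complements is conditionally standard Gaussian. So each new vector is standard Gaussian and independent of the past, and the copies have exactly the required laws. Collecting the vectors into matrices, we have
$$
X=\mathsf Z\mathsf E^\top+\mathsf F\mathsf Z'^\top+(\mathrm I-\mathsf F\mathsf F^\top)\tilde X(\mathrm I-\mathsf E\mathsf E^\top)+\mathsf N. \tag{18}
$$
Here $\tilde X$ is an independent Gaussian matrix. The term $\mathsf N$ accounts for the inserted noise, and $\mathbb E\|\mathsf N\|^2=O(m^2)$.

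By Chebyshev's inequality, all empirical second moments among the $(e,Z')$, and among the $(f,Z)$, are within $N^{-1/2}\delta^{-O(1)}$ of their means. The exponent is absolute, so for small $c_1$ the resulting errors are $O(\delta^{10})$. Multiply (18) by $\mathsf E$, and its transpose by $\mathsf F$. To this accuracy in root mean square, the vectors of copies satisfy
$$
\frac{Xe_i}{\sqrt N}=Z_i+\frac1{\sqrt{\alpha K}}\sum_j\mathbb E[e_iZ'_j]\,f_j,\qquad \frac{X^\top f_j}{\sqrt P}=Z'_j+\sqrt{\alpha K}\sum_i\mathbb E[f_jZ_i]\,e_i .
$$

By linearity, $X\theta_\ell/\sqrt N$ is $z_\ell-\eta\sum_j\mathsf R_{\ell j}\varphi_j$. This differs from $h_\ell$ by $O(\delta)$ in each entry, and (a) follows. By Gaussian integration by parts, $X^\top\varphi_\ell/\sqrt N$ is $U_\ell$ plus $K\delta$ times the bracket in (11). With probability tending to one, $\sum_\mu(n^\mu_\ell)^2=O(\delta P)$ and $n_\ell^\mu\le\ln N$. Replacing $\varphi_\ell$ by $n_\ell d(\hat W_\ell)$ therefore changes the update by $O^*(\delta^{3/2})$. This proves (b).

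For (c), write $X=X^0+X^1$ with $X^0=\mathsf Z\mathsf E^\top+\tilde X(\mathrm I-\mathsf E\mathsf E^\top)$. By (18), $\|X^1\|_{\rm op}=O(\sqrt N)$. In an orthonormal basis extending $\mathsf E$, the rows $\xi^0$ of $X^0$ are standard Gaussian. Together with the example copies, they are independent over $\mu$.

Let $A$ be either of the two weights in (c). Then $|A|=O(K)$, $\|A\|_{L^4}=O(\sqrt K)$ and $A^2=O(K)\rho_\ell^2$. For a fixed unit vector $u$ and $p\ge2$, the $p$-th absolute moment of $A(\xi^0\cdot u)^2$ is thus at most $p!\,O(1)^pK^{p-1}$. Bernstein's inequality bounds the probability that its average deviates by $s\ge1$ from the mean by $2e^{-csP/K}=2e^{-c\alpha sN}$.

A net of size $9^N$ shows that the deviation is $O(1)$ for all $u,i,\ell$. The mean is $O(1)$ by Lemma 1(c) and (d), because $\xi^0\cdot u$ has covariance $O^*(\delta^{1/8})$ with $z_{\ell i}$. This controls the terms involving only $X^0$. By Cauchy–Schwarz and the bound just proved for $\rho_\ell^2$, the mixed terms are $O(\sqrt{KP}\sqrt N/P)=O(1)$. The terms involving only $X^1$ are $O(KN/P)=O(1)$. ∎

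**D. The algorithm follows the reference process**

Put $q_i=\eta d_ih_i-\eta^2d_i^2/2$, and let $\Xi_\mu(W)$ have columns $(-\eta d_i\xi^\mu+q_iw_i)/N$. One step of (1) adds $\Xi_\mu(W)+O^*(N^{-4/3})$ to $W$. By (17), both $\sum_\mu\Xi_\mu$ and the family $(\Xi_\mu)_\mu$ in $\ell^2$ are bounded and Lipschitz in $W$, with constants $O^*(1)$. Within a block, $W$ moves by at most $O^*(\langle n_\ell^2\rangle^{1/2}+\langle n_\ell^2\rangle)$, which is $O^*(\sqrt\delta)$ in every $L^p$.

We claim that the true evolution over a block and the frozen update $\mathcal M_\ell$ both have the form
$$
W+\sum_\mu n^\mu_\ell\,\Xi_\mu(W)+\mathcal R,\qquad \|\mathbb E_\ell\mathcal R\|=O^*(\delta^{3/2}),\quad \mathbb E_\ell\|\mathcal R\|^2=O^*(\delta^2), \tag{19}
$$
where $\mathbb E_\ell$ averages over the clocks in the block. For the true evolution, split $\int\sum_\mu[\Xi_\mu(W(t-))-\Xi_\mu(W)]\,dn^\mu(t)$ into drift and martingale, and use the Lipschitz bounds. For $\mathcal M_\ell$, normalizing $w+p$ gives
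$$
w+p-(w\cdot p+|p|^2/2)\,w+O(|p||w\cdot p|+|p|^3).
$$
Here $|p|=O^*(\sqrt\delta)$ and $w\cdot p=O^*(\delta)$ in all moments. The means of $|p|^2$ and $\eta^2\sum_\mu n_\ell^\mu d_i^2/N$ differ by $O^*(\delta^2)$. This proves (19).

Let $Y_\ell=W(t_\ell)-\hat W_\ell$, with columns $Y_i$. For each example, let $\mathrm dh$ and $\mathrm dd$ be the differences of $h$ and $d$ between the two networks. Note that $Y_i\cdot w_i=-Y_i\cdot\hat w_i=|Y_i|^2/2$. By (19), the expected increase of the squared distance over a block is $\delta\mathcal L+O^*(\delta^{3/2})$, where
$$
\mathcal L=K\Big\langle-2\eta\,\mathrm dd\cdot\mathrm dh+\eta^2|\mathrm dd|^2+\sum_i(q_i+\hat q_i)|Y_i|^2\Big\rangle .
$$
We show that $\mathcal L\le O(\|Y_\ell\|^2)$ as long as $\|Y_\ell\|\le\delta^{1/8}$, with a constant independent of $K$.

By Lemma 2(a) and Chebyshev's inequality, $K\langle q_i\rangle$ and $K\langle\hat q_i\rangle$ are within $o(1)$ of their reference mean. By symmetry that mean is $\eta\,\mathbb Ed_\ell\cdot h_\ell-\eta^2\mathbb E|d_\ell|^2/2=O(1)$. This controls the last term of $\mathcal L$.

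Since $\eta<\eta_c$, there is $\vartheta>0$ with $\eta(1+\vartheta)(a+k'(1))<2$. Call an example *exceptional* if $\eta(1+\vartheta)|v_\ell|^2>2$ in its copy, or if its fields in either network or in the teacher differ from those of the copy by more than $\delta^{1/16}$. By Lemmas 1(c) and 2(a), at most $PK^{-3/2}$ examples are exceptional. By (17), these rows have squared operator norm $O(N)$. Since $d$ is $O(1)$-Lipschitz, their contribution to $\mathcal L$ is $O(KN/P)\|Y_\ell\|^2=O(\|Y_\ell\|^2)$.

For the other examples, $\mathrm dd=(\mathsf A+O^*(\delta^{1/16}))\,\mathrm dh$, with $\mathsf A$ evaluated on the copy. Moreover
$$
|\mathsf A\,\mathrm dh|^2\le(1+\vartheta)|v|^2(v\cdot\mathrm dh)^2+(1+\vartheta^{-1})|\mathsf A'\,\mathrm dh|^2 .
$$
The total coefficient of $(v\cdot\mathrm dh)^2$ in $\mathcal L$ is therefore nonpositive. This removes the fast mode from the estimate. We restore the exceptional examples to the remaining sum, again at cost $O(\|Y_\ell\|^2)$. What is left is at most
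$$
\sum_i\Big\langle\big(-2\eta\sqrt K\rho_\ell\,g''(h_{\ell i})+O(1)\rho_\ell^2\big)(\xi\cdot Y_i)^2\Big\rangle .
$$
Since $|Y_i\cdot\hat w_i|\le\delta^{1/8}|Y_i|$, Lemma 2(c) bounds this by $O(\|Y_\ell\|^2)$.

Stop the process when $\|Y_\ell\|$ first exceeds $\delta^{1/8}$. Set it to zero once one of the high-probability estimates fails. Those used for $\mathcal L$ are determined before the block begins, and Lemma 2(b) only adds $O^*(\delta^{3/2})$. Hence
$$
\mathbb E\|Y_{\ell+1}\|^2\le(1+O(\delta))\,\mathbb E\|Y_\ell\|^2+O^*(\delta^{3/2}).
$$
It follows that $\mathbb E\|Y_\ell\|^2=O^*(\sqrt\delta)$, and the stopping probability is $O^*(\delta^{1/4})$. With probability tending to one,
$$
\|W(t)-\hat W_\ell\|=O(\delta^{1/8})\qquad\text{for all } t\in[t_\ell,t_{\ell+1}],\ t\le T. \tag{20}
$$
Thus the overlaps of $W(t)$ are those of the reference process up to $o(1/K)$. Up to $o(1)$, its errors are $\epsilon_{\rm tr}=\epsilon_\ell$ and $\epsilon_{\rm g}=\frac12(\Gamma_{\ell\ell}+aV_{\ell\ell})$. Different units have covariance $(\bar C_{\ell\ell}-C_{\ell\ell})/K$, and $\bar C_{\ell\ell}=1+2\mathbb Ex_\ell\bar b+V_{\ell\ell}$. Lemma 1 now proves Theorem 1. ∎

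**E. Proof of Theorem 2**

Write $\epsilon=\epsilon(t)$ and $\vartheta=\eta a\epsilon/2>0$. For $|x|=O(1)$, let $\mathcal T_x$ replace every $w_i$ by the normalization of $w_i+x/\sqrt K$. For $|p|<1$, the map $w\mapsto(w+p)/|w+p|$ is a diffeomorphism of the sphere with Jacobian $(1+w\cdot p)|w+p|^{-N}$. So $\mathcal T_x$ changes volumes by a factor $e^{O(N\sqrt K)}$.

Suppose that $\|W\|_{\rm op}=O(1)$, and that $K^{-1}\sum_ig'(w_i\cdot\xi)=\sqrt a+o(1)$ in root mean square over the training set. In the same sense, uniformly for bounded $x$,
$$
\rho(\mathcal T_xW)=\rho(W)+\sqrt a\,x\cdot\xi+o(1). \tag{21}
$$
Indeed, the normalizations contribute $O(K^{-1/2})$, because $hg'(h)$ is bounded and $\sum_i|w_i\cdot x|=O(\sqrt K)$. The Taylor remainder is $O(\min\{|x\cdot\xi|,(x\cdot\xi)^2/\sqrt K\})$. Finally, by (17), any $o(P)$ examples contribute $o(1)$ to $\langle(x\cdot\xi)^2\rangle$.

*Lowering the energy.* By (12) and (20), formula (21) applies to $W(t)$. Take $x=K^{-1/2}\sum_i(B_i-w_i)$, which is bounded by Lemma 1. Round it to a fixed $1/K$-net of a large ball; the net has $e^{O(N\ln K)}$ points. By Lemma 1(b), the network $W^1=\mathcal T_xW(t)$ has training error $\epsilon-\vartheta+o(1)$.

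Since $\|W^1-W(t)\|=O(1)$, its fields $h^1$ satisfy $|h^1-z_\ell|=O(1)$ in root mean square. For a fixed Lipschitz function $\phi$, it follows that $K^{-1}\sum_i\phi(h^1_i)=\mathbb E\phi(z)+o(1)$. If $\phi$ is odd, then $K^{-1/2}\sum_i\phi(h_i^1)=O(\mathrm{Lip}\,\phi)$.

*Adding noise.* Fix $\varrho\in(0,1)$. Let $w_i'$ be the direction of $\varrho|\gamma_i'|w_i^1+\sqrt{1-\varrho^2}\,\gamma_i''$, with independent standard Gaussian vectors $\gamma_i',\gamma_i''\in\mathbb R^N$. Up to errors $O^*(N^{-1/3})$, the fields of each example become $\varrho h_i^1+\sqrt{1-\varrho^2}\,z_i'$, with $z_i'$ standard normal and independent over $i$.

Put $g_\varrho(h)=\mathbb Eg(\varrho h+\sqrt{1-\varrho^2}z)$. The output changes by $K^{-1/2}\sum_i(g_\varrho-g)(h^1_i)$ plus a centered term of variance $O(1-\varrho^2)$. The function $g_\varrho-g$ is odd, and its Lipschitz constant tends to zero as $\varrho\to1$. The assumptions of (21) also hold for $W'$, since the noise preserves the Gaussian mean of $g'$.

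Fix a unit vector $u$, a large constant $L$, and $\varrho$ close to one. By Markov's inequality and (21), the following hold with probability at least $1/2$ over the noise:
$$
\max_i|w_i'-w_i^1|\le\frac r2,\qquad \epsilon_{\rm tr}(W')\le\epsilon-\frac\vartheta2,\qquad \epsilon_{\rm tr}(\mathcal T_{Lu}W')\ge\epsilon+\frac\vartheta2. \tag{22}
$$
Call any network $W^1$ with this property *cooled*.

*The set $\mathcal A$.* Let $\mathcal A$ consist of the networks $W$ such that
$$
\|W\|_{\rm op}\le L,\qquad |\epsilon_{\rm tr}(W)-\epsilon|\le\frac\vartheta4,\qquad \epsilon_{\rm g}(W)-\epsilon_{\rm tr}(W)\ge\frac{\epsilon_{\rm g}^\infty(t)-\epsilon}2,
$$
and such that $\mathcal T_xW$ is cooled for some $x$ in the net. We have shown that $W(t)\in\mathcal A$ with probability tending to one.

For fixed $W$ with $\|W\|_{\rm op}\le L$, the residual is a centered $O(1)$-Lipschitz function of $\xi$. By Bernstein's inequality, the third condition has probability at most $e^{-2c'NK}$ for some $c'>0$. By Fubini's theorem and Markov's inequality, $\mathrm{vol}\,\mathcal A\le e^{-c'NK}$ with probability tending to one.

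*Comparing volumes.* Let $\mathcal A_1$ be the set of cooled networks in $\bigcup_x\mathcal T_x\mathcal A$, the union being over the net. Then $\mathrm{vol}\,\mathcal A_1\ge e^{-O(N\sqrt K)}\mathrm{vol}\,\mathcal A$. Let $\mathcal A_2$ be the set of $W'$ that satisfy (22) for some $W^1\in\mathcal A_1$.

Gaussian hypercontractivity [16] states that $\varrho$-correlated standard Gaussian vectors fall into two sets of measures $m_1,m_2$ with probability at most $(m_1m_2)^{1/(1+\varrho)}$. Apply it in $\mathbb R^{NK}$ to the matrices whose column directions lie in $\mathcal A_1$ and in $\mathcal A_2$. The probability in question is at least $\frac12\mathrm{vol}\,\mathcal A_1$, so
$$
\mathrm{vol}\,\mathcal A_2\ge\tfrac14(\mathrm{vol}\,\mathcal A_1)^\varrho .
$$

If $I$ misses $[\epsilon-\vartheta/4,\epsilon+\vartheta/4]$, the left side of (7) vanishes. Otherwise $I$ contains an interval of length $e^{-N\sqrt K}$ inside $[\epsilon-\vartheta/2,\epsilon+\vartheta/2]$. For $W'\in\mathcal A_2$, the path $\mathcal T_{su}W'$, $0\le s\le L$, stays in $\mathcal A^r$. Its training error is $O^*(1)$-Lipschitz in $s$ and crosses that interval. It therefore lies in $I$ for a set of $s$ of measure at least $e^{-O(N\sqrt K)}$.

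Integrating over $W'$ and $s$, and using the Jacobian bound, we obtain
$$
\mathrm{vol}\{W\in\mathcal A^r:\epsilon_{\rm tr}(W)\in I\}\ge e^{-O(N\sqrt K)}(\mathrm{vol}\,\mathcal A)^\varrho\ge e^{(1-\varrho)c'NK-O(N\sqrt K)}\,\mathrm{vol}\,\mathcal A .
$$
Since $K\to\infty$, this proves (7). ∎
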